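# When Does Equilibrium Become Common Belief? A Threshold in Follow-the-Leader Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Bayesian agents who reach a subjective equilibrium come to commonly believe that they have reached it. We study this in follow-the-leader interactive POMDPs. A leader has one of two types and repeats the action that her type dictates, a follower best responds to his posterior, and each observes the other's actions through a finite noisy sensor. Beliefs have a grain of truth, and subjective $\epsilon$-equilibrium is reached almost surely. Let $\chi$ be the Chernoff information of the follower's sensor. Let $D$ be the Kullback–Leibler divergence with which the leader's sensor separates his wrong action from his right one. When the follower has two actions, equilibrium becomes approximate common knowledge if and only if $D\le\chi$. When $D>\chi$, for any number of actions, there is a $q<1$ such that equilibrium is common $q$-belief at no date and after no history. This always happens when both agents use the same sensor, however small its noise.

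## 1. Introduction

We study the higher-order beliefs of agents who learn and optimize in an interactive POMDP (I-POMDP) [10]. Doshi and Gmytrasiewicz [7], following Kalai and Lehrer [12], examine when such agents reach a *subjective equilibrium*, in which each best responds to an accurate forecast. They locate the difficulty in the priors, which must be compatible with the truth. We grant that condition and ask a further question. Does each agent come to believe that equilibrium has been reached, that the other believes this, and so on? Under perfect monitoring there is a public history on which such beliefs can rest. An I-POMDP has none.

We treat a class of games in which learning itself is easy. A leader of one of two types repeats a fixed action, and a follower tries to match it. We show that common belief depends on how fast the follower learns the leader's type, compared with how fast the leader detects his mistakes. If her rate exceeds his, common belief fails at every date and every history. If her rate is at most his, common belief is attained with probability tending to one. The dichotomy is exact, including the boundary, when the follower has two actions. It is also exact when none of his further actions is more conspicuous than the wrong one. So improving the leader's sensor can destroy common belief, and two agents with the same noisy sensor never attain it.

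Common belief was defined by Monderer and Samet [13]. Cripps, Ely, Mailath and Samuelson [5] proved that individual learning implies common learning when signals are finite and i.i.d. Frick, Iijima and Ishii [9] found its speed, and Awaya and Krishna [2] showed that correlation between signals can reduce the commonality of beliefs. Basu et al. [3] study optimizing agents whose actions are perfectly observed, and who do commonly learn. The closest earlier results are two failures of common learning. Cripps et al. [6] give a counterexample with time-dependent signals, together with separate sufficient conditions. Steiner and Stewart [16] show that randomly delayed messages can destroy common learning. Our negative result borrows their device of contagion through an uncertain date, which goes back to Rubinstein [14].

In those two papers the uncertain date belongs to the signal or message technology. Here the sensors are memoryless and have full support, and there are no messages. Best responding creates the uncertain date, and we determine exactly when it spreads. To our knowledge no such criterion was known. Jog and Loh [11] study a similar chain of noisy observations, but ask about the observer's error exponent. Our main estimate adapts the fractional moment method developed for random copolymers by Toninelli [17] and by Bodineau, Giacomin, Lacoin and Toninelli [4].

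## 2. Overview of Follow-the-Leader I-POMDPs

There are two agents, a leader $i$ and a follower $j$, who act in periods $s=0,1,2,\dots$

- The leader knows her type $\theta\in\{0,1\}$. It is drawn once from a commonly known prior that gives both types positive probability. Her actions are $0$ and $1$. She earns $1$ for playing $\theta$, and $0$ otherwise.
- The follower has a finite action set $A\supseteq\{0,1\}$. For each $a_i$, his reward $R_j(a_i,a_j)$ is uniquely maximized by $a_j=a_i$.
- After the actions in period $s$, the leader observes $x_s\sim g_{a_j}$ and the follower independently observes $y_s\sim f_{a_i}$. Both alphabets are finite, all observation probabilities are positive, and $f_0\ne f_1$.
- Each agent maximizes discounted rewards and observes nothing else.

**Example.** Take a version of the multiagent tiger problem [7, 10] in which the tiger never moves. The leader knows the safe door $\theta$ and opens it in every period. The follower may open either door or listen. Whatever they do, each hears a noisy creak indicating the other's action. The follower also hears growls, which we include in $f_\theta$.

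### 2.1 Belief Update and Policy

The leader always plays $\theta$. The follower therefore has two models of her, and his prior has a grain of truth. After $n$ periods his log-odds in favor of type $1$ are
$$S_n=S_0+\sum_{s<n}\log\frac{f_1(y_s)}{f_0(y_s)}.$$
The steps take both signs. Let $M$ be their largest absolute value.

His actions affect neither her actions nor his observations, so his best response is myopic. We break ties by a fixed order on $A$. He then plays $b_n=\beta(S_n)$, where $\beta$ is a step function with finitely many pieces. The set $I_0=\beta^{-1}(0)$ is a left half-line with endpoint $\tau_0$. The set $I_1=\beta^{-1}(1)$ is a right half-line with endpoint $\tau_1\ge\tau_0$. These policies are commonly known.

Let $P_\theta$ be the law of play under type $\theta$. We state results for type $1$. Those for type $0$ follow by exchanging labels.

### 2.2 Background: Common Belief

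A *state* at date $t$ is a triple $(\theta,x,y)$, where $x=(x_0,\dots,x_{t-1})$ and $y=(y_0,\dots,y_{t-1})$. The leader knows $(\theta,x)$ and the follower knows $y$.

**Definition 1 (Common Belief [13]).** An event $F$ is *$q$-evident* if, at each of its states, both agents give $F$ probability at least $q$. An event $E$ is *common $q$-belief* at a state if that state lies in a $q$-evident event throughout which both agents give $E$ probability at least $q$.

This is equivalent to the usual infinite hierarchy of $q$-beliefs [13]. Following [5], we say that events $E_t$ are *commonly learned under type 1* if, for every $q<1$, the $P_1$-probability that $E_t$ is common $q$-belief at date $t$ tends to one.

### 2.3 Background: Random Walks

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the game, and never on dates or histories.

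Write $D(g\|g')=\sum g\log(g/g')$. The *Chernoff information* of the follower's sensor is
$$\chi=-\log\min_{0\le\lambda\le1}\sum f_0^{\lambda}f_1^{1-\lambda}>0 .$$
From now on $\lambda\in(0,1)$ denotes the minimizer. Let $P^*$ make the $y_s$ i.i.d. with law $e^{\chi}f_0^\lambda f_1^{1-\lambda}$. Under $P^*$ the walk $S$ has zero drift. For any function $\Phi$ of its first $n$ steps,
$$E_1[\Phi]=e^{-\chi n}E^*\big[e^{\lambda(S_n-S_0)}\Phi\big].\tag{1}$$
In particular, $e^{\chi n-\lambda S_n}$ is a $P_1$-martingale. Markov's inequality and a sum over $s$ give, for $N\ge n$,
$$P_1(b_s\neq1\text{ for some }s\ge N\mid y_0,\dots,y_{n-1})\le Ce^{-\lambda S_n}e^{-\chi(N-n)}.\tag{2}$$

We need three standard estimates.

**Theorem 1 ([8, Ch. XII], [1], [15, Appendix A]).** *Let $W$ be a nondegenerate random walk from $0$ with bounded, mean-zero steps, and let $\underline W_n=\min_{s\le n}W_s$. There are $c,C,H>0$ such that, for all $n,a,k\ge0$:*

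- (W1) $P(\underline W_n\ge0)\ge c(n+1)^{-1/2}$.
- (W2) $P(\underline W_n\ge-a,\ k\le W_n+a\le k+1)\le C(a+1)(k+1)(n+1)^{-3/2}$.
- (W3) $P(\underline W_n\ge0,\ W_n\le H)\ge c(n+1)^{-3/2}$.

The last bound is sometimes stated only for large even $n$. Because the steps are bounded and take both signs, enlarging $H$ covers all $n$.

## 3. Common Belief in Subjective Equilibrium

### 3.1 The Threshold

**Definition 2 (Subjective $\epsilon$-Equilibrium [7]).** The event $\mathrm{Eq}^\epsilon_t$ consists of the states $(\theta,x,y)$ at which each agent's forecast of the entire future joint observation path is within total variation distance $\epsilon$ of its true law given $(\theta,x,y)$.

The other requirement in [7], that both agents best respond to their beliefs, always holds here.

**Proposition 1 (Convergence).** *For every $\epsilon>0$, $P_1$-almost surely, $\mathrm{Eq}^\epsilon_t$ holds at all sufficiently large $t$.*

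*Proof.* Let $\Pi$ be the law of i.i.d. observations from $g_1\otimes f_1$. Put $e_t=P_1(b_s\ne1\text{ for some }s\ge t\mid y)$. By coupling, the true law of the future is within $e_t$ of $\Pi$. The leader's forecast is therefore within $E_1[e_t\mid x]$ of $\Pi$, and the follower's is within $e_t+P(\theta=0\mid y)$. By (2), $E_1e_t\le Ce^{-\chi t}$, which is summable. Also $S_t\to\infty$. So all three distances vanish almost surely. □

Our main result says when this convergence becomes common belief.

**Proposition 2 (Threshold).** *Consider any follow-the-leader I-POMDP.*

1. *Suppose $D(g_a\|g_1)\le\chi$ for every $a\in A$. Then $\{\theta=1\}$ is commonly learned under type 1, and so is $\mathrm{Eq}^\epsilon_t$ for every $\epsilon>0$.*
2. *Suppose $D(g_0\|g_1)>\chi$. Then there is a $q<1$ such that, at every date $t$ and every state with $\theta=1$, neither $\{\theta=1\}$ nor any $\mathrm{Eq}^\epsilon_t$ with $\epsilon<1/2$ is common $q$-belief.*

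*The two cases are exhaustive whenever $a=0$ maximizes $D(g_a\|g_1)$, and in particular when $A=\{0,1\}$.*

**Corollary 1 (Identical Sensors).** *If $g_0=f_0$ and $g_1=f_1$, there is a $q<1$ such that $\mathrm{Eq}^\epsilon_t$ is common $q$-belief at no state, for any $t$ and any $\epsilon<1/2$.*

*Proof.* Jensen's inequality gives $\chi\le(1-\lambda)D(f_0\|f_1)$ and $\chi\le\lambda D(f_1\|f_0)$. So part 2 applies to both types. □

**Example.** In the tiger problem, let a creak identify the action with probability $0.9$, with the two errors equally likely. Let growls be independently correct with probability $0.85$. Then
$$\chi=-\log\big(2\sqrt{0.045}+0.05\big)-\log\big(2\sqrt{0.1275}\big)\approx1.08,$$
while $D(g_0\|g_1)=0.85\log18\approx2.46$. Common belief fails. By symmetry, listening is exactly as conspicuous as opening the wrong door, so the threshold is exact. Common learning returns when the accuracy of the leader's hearing falls to about $0.74$.

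The idea behind the threshold is as follows. The follower is wrong for his first $n$ periods with probability about $e^{-\chi n}$. When he is, the leader collects evidence of strength about $e^{nD(g_0\|g_1)}$. Above the threshold she believes the evidence, but cannot tell whether his error lasted $n$ or $n+1$ periods. This doubt propagates through the belief hierarchy until it reaches a follower who is still wrong today. The work lies in making the doubt uniform in $n$, because exponentially many other action sequences could explain her observations.

### 3.2 What the Leader Can Infer

Fix a date $t$. A *record* is a sequence $b=(b_0,\dots,b_{t-1})\in A^t$. Given the record, $x$ is independent of $(\theta,y)$ and has law
$$G_b(x)=\prod_{s<t}g_{b_s}(x_s).$$
Let $\kappa>0$ be the smallest observation probability of the leader's sensor. If $b$ and $b'$ differ in $k$ places, then $G_b\ge\kappa^kG_{b'}$.

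We split $x$ as $(x_{\le n},x_{>n})$ and write
$$\varphi(n)=e^{-\chi n}(n+1)^{-3/2}.$$

**Lemma 1.** *There are integers $\Delta\ge1$ and $s_0\ge0$, depending only on the game, with the following properties.*

(a) *For $0\le n<t$ and every $x$,*
$$P_1(b_s=1\text{ for all }s\ge n+\Delta,\ x_{>n}\mid x_{\le n})\ge c\prod_{n<s<t}g_1(x_s).$$

(b) *For $N\ge n$,*
$$P_1(b_s\ne1\text{ for some }s\ge N\mid x_{\le n})\le C(n+1)^{3/2}e^{-\chi(N-n)}.$$

(c) *For each $n\ge s_0$ there is an infinite action sequence $a^n$ with $P_1(a^n)\ge c\varphi(n)$ that equals $0$ at dates $s_0,\dots,n$ and equals $1$ from date $n+\Delta$ on.*

*Proof.* Every stay of the walk in $I_0$ begins in the bounded set
$$J=I_0\cap[\min(S_0,\tau_0)-M,\ \tau_0].$$
Start the walk at $u\in J$, and let $O_r$ be the event that it remains in $I_0$ for $r$ steps. Apply (1), and use (W2) and (W3) for $W=u-S$. Since $\sum_k(k+1)e^{-\lambda k}<\infty$, we get, uniformly in $u$,
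$$c\varphi(r)\le P_1(O_r,\ S_r\ge u-H)\le P_1(O_r)\le C\varphi(r).\tag{3}$$
Hence $P_1(S_r\ge\inf J-H\mid O_r)\ge c$. Also
$$E_1[e^{-\lambda S_r}\mid O_r]\le \frac{e^{-\lambda u-\chi r}}{P_1(O_r)}\le C(r+1)^{3/2}.$$

It follows that, for every feasible prefix $w=(b_0,\dots,b_n)$,
$$P_1(S_n\ge\inf J-H\mid w)\ge c,\qquad E_1[e^{-\lambda S_n}\mid w]\le C(n+1)^{3/2}.\tag{4}$$
Indeed, if $b_n\neq0$, then $S_n\ge\tau_0$ and both bounds are immediate. If $b_n=0$, condition also on the walk up to the start of the final run of zeros. The remaining condition is an event $O_r$ with $r\le n$.

Choose $\Delta$ so that $\Delta$ maximal upward steps take $\inf J-H$ above $\tau_1$. Under $P_1$ the walk has positive drift, so with positive probability it never falls below its starting point. Thus, from any position $S_n\ge\inf J-H$, with probability at least $c$ the follower plays $1$ from date $n+\Delta$ on. On this event the likelihood of $x_{>n}$ is at least $\kappa^\Delta\prod_{n<s<t}g_1(x_s)$.

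Given $w$, the observations $x_{\le n}$ are independent of the walk. Averaging over $w$ therefore proves (a). It also proves (b), by (2) and (4).

For (c), let $s_0$ be the first date at which maximal downward steps put the walk in $I_0$, with $s_0=0$ if it starts there. By (3) and the choice of $\Delta$, the action sequences of the stated form have total probability at least $c\varphi(n)$. There are at most $|A|^{s_0+\Delta}$ of them. Take the most likely. □

### 3.3 At or Below the Threshold

Let $\mathcal R_N$ be the set of records with $b_s=1$ for all $N\le s<t$. The next lemma shows that common learning follows if a follower with any record in $\mathcal R_N$ expects the leader to believe $\mathcal R_N$.

**Lemma 2.** *Let the follower use any commonly known deterministic policy. Suppose that for every $\eta>0$ there is an $N$ such that, for all large $t$,*
$$P_1(\mathcal R_N)\ge1-\eta,\qquad G_b\{x:P_1(\mathcal R_N^c\mid x)>\eta\}\le\eta\quad\text{for all }b\in\mathcal R_N.\tag{5}$$
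*Then $\{\theta=1\}$ is commonly learned under type 1. If the policy is $\beta$, so is $\mathrm{Eq}_t^\epsilon$ for every $\epsilon>0$.*

*Proof.* Fix $\eta<1/4$ and the corresponding $N$. Define
$$Y=\{y: b\in\mathcal R_N,\ S_t\ge\sqrt t\},\qquad X=\{x:P_1(Y\mid x)\ge1-2\eta\},$$
and let $F=\{1\}\times X\times Y$.

Records in $\mathcal R_N$ differ in at most $N$ places, so
$$P_1(x)\ge\kappa^NP_1(\mathcal R_N)\,G_b(x)\qquad(b\in\mathcal R_N).\tag{6}$$
The $G_b$-mean of $P_1(S_t<\sqrt t\mid x)$ is therefore at most $2\kappa^{-N}P_1(S_t<\sqrt t)$, which tends to zero. Together with (5), this gives $G_b(X)\ge1-2\eta$ for all $b\in\mathcal R_N$ and all large $t$.

On $F$, the leader gives $F$ probability at least $1-2\eta$. For large $t$ the follower gives it probability $P(\theta=1\mid y)\,G_b(X)\ge1-3\eta$. So $F$ is a $(1-3\eta)$-evident subset of $\{\theta=1\}$. Moreover $P_1(F)\ge1-4\eta$ for large $t$. Since $\eta$ is arbitrary, the first claim follows.

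Under $\beta$, (2) gives $e_t\le Ce^{-\lambda\sqrt t}$ on $Y$. On $F$, the three distances to $\Pi$ in the proof of Proposition 1 are then at most $o(1)$, $2\eta+o(1)$ and $o(1)$. So $F\subseteq\mathrm{Eq}^\epsilon_t$ when $2\eta<\epsilon$ and $t$ is large. □

*Proof of Proposition 2, part 1.* We verify (5) for large $N$ and all $t>N$. Its first inequality follows from (2).

Fix $b\in\mathcal R_N$ and draw $x$ from $G_b$. For $0\le n<N$, put
$$\Lambda_n=\frac{P_1(\mathcal R_N^c,\ x_{>n}\mid x_{\le n})}{\prod_{n<s<t}g_{b_s}(x_s)} .$$
By Lemma 1(b), the mean of $\Lambda_n$ is at most $CN^{3/2}e^{-\chi(N-n)}$. So, with probability at least $1-1/N$, we have $\Lambda_n\le CN^{7/2}e^{-\chi(N-n)}$ for all $n<N$.

Lemma 1(a) bounds $P_1(x_{>n}\mid x_{\le n})$ from below. On the same event we obtain
$$P_1(\mathcal R_N^c\mid x)\le CN^{7/2}\exp\Big(-\max_{0\le n<N}V_n\Big),\qquad V_n=\sum_{n<s<N}\Big(\chi-\log\frac{g_{b_s}(x_s)}{g_1(x_s)}\Big).$$
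It suffices to show that $\max_nV_n\ge N^{1/4}$ with probability tending to one, uniformly in $b$.

The summands are independent and bounded, with means $\chi-D(g_{b_s}\|g_1)\ge0$. Each either equals the constant $\chi$ or has variance at least $c$.

If at least half of them are constant, then $V_0$ has mean at least $\chi(N-1)/2$ and variance at most $CN$. Chebyshev's inequality applies.

Otherwise, center the summands, which can only decrease each $V_n$. Their total variance is at least $cN$. Along any sequence of such records with $N\to\infty$, the invariance principle for bounded triangular arrays applies. The maximum partial sum, divided by the standard deviation of the total, converges in law to the maximum of Brownian motion on $[0,1]$. That maximum is almost surely positive, which proves the claim. □

### 3.4 A Long Error Is Believed

We now bound the combined weight of all explanations that the leader might give for a long run of wrong actions. Let the $x_s$ be i.i.d. with law $g_0$, and write $\mathbb E$ for expectation over them. In this subsection $E_1$ and $E^*$ average over the walk only, with $x$ held fixed. Put
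$$L_s=\frac{g_{b_s}(x_s)}{g_0(x_s)},\qquad U_n=E_1\Big[\prod_{s\le n}L_s;\ b_n\ne1\Big].$$

We need $U_n$ to be of order at most $\varphi(n)$. Its mean is $P_1(b_n\ne1)$, which is too large by a factor of order $n$. As in [4, 17], we use a moment of order slightly below one. We repeatedly use the following facts, valid for $0<\gamma<1$ and nonnegative $p_1,\dots,p_m$:
$$\Big(\sum p_l\Big)^\gamma\le\sum p_l^\gamma\le m^{1-\gamma}\Big(\sum p_l\Big)^\gamma.\tag{7}$$

**Lemma 3.** *If $g_0\ne g_1$, there is a $\gamma\in(0,1)$ such that $\mathbb E\,U_n^\gamma\le C\varphi(n)^\gamma$ for all $n$.*

*Proof.* For a walk started at $u$, define
$$Z_u(n)=E^*_u\Big[e^{\lambda S_n}\prod_{s<n}L_s;\ S_n\notin I_1\Big].$$
Since $L_n$ is bounded, (1) gives $U_n\le Ce^{-\chi n}Z_{S_0}(n)$. So it suffices to show that $\mathbb E\,Z_{S_0}(n)^\gamma\le C(n+1)^{-3\gamma/2}$.

*Step 1: pieces.* Cut the walk at each date at which it enters $I_0$ from outside. Every piece starts in $J'=J\cup\{S_0\}$. Its length $\ell$ is $P^*$-almost surely finite, because a driftless walk oscillates. Uniformly in $u\in J'$,
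$$P^*_u(\ell=r)\le C(r+1)^{-3/2},\qquad E^*_u[e^{\lambda S_r};\ \ell>r,\ S_r\notin I_1]\le C(r+1)^{-3/2}.\tag{8}$$

To see this, note that a piece consists of a possibly empty stay in $I_0$, followed by a stay in its complement. Each stay starts within a bounded distance of $\tau_0$, and can end only from within distance $M$ of it. By (W2), the probability that a stay survives $r$ steps and is then within a fixed distance of $\tau_0$ is $O((r+1)^{-3/2})$. This order is preserved under the convolution of two such sequences, which gives the first bound.

For the second bound, there are two cases. If the walk is still in $I_0$, sum (W2) against $e^{-\lambda k}$. Otherwise $S_r\in[\tau_0,\tau_1]$, and the convolution argument applies again.

Let $\nu$ be the length of the first run of action $1$ in a piece, with $\nu=0$ if there is none. A bounded number of upward steps takes the walk from $J'$ into $I_1$. By (W1),
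$$P_u^*(\nu\ge k)\ge ck^{-1/2}\qquad(k\ge1).\tag{9}$$

*Step 2: each piece contracts.* The *label* $\sigma$ of a piece lists its length, its final position, and the start and length of its first run of ones. Let $d$ be the size of the follower's alphabet. For a given $u$, at most $(\ell+1)^{d+2}$ labels have length $\ell$.

Let $p_u(\sigma)$ be the $P^*_u$-probability of label $\sigma$, and define its weight by
$$w_u(\sigma)=E_u^*\Big[\prod_{s<\ell}L_s;\ \sigma\Big].$$
The factors belonging to the marked run of ones are the same for all paths with this label. What remains after removing them depends only on the other $x_s$, and has mean $p_u(\sigma)$. By independence and Jensen's inequality,
$$\mathbb E\,w_u(\sigma)^\gamma\le\zeta(\gamma)^{\nu(\sigma)}p_u(\sigma)^\gamma,\qquad \zeta(\gamma)=\sum g_0^{1-\gamma}g_1^\gamma<1 .$$
Consequently
$$\sum_\sigma\mathbb E\,w_u(\sigma)^\gamma\le E_u^*\big[\zeta(\gamma)^\nu\big]+\sum_\sigma\big(p_u(\sigma)^\gamma-p_u(\sigma)\big).\tag{10}$$

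Put $\delta=1-\gamma$. In the next two estimates the constants do not depend on $\delta$.

Since $\zeta'(1)=D(g_1\|g_0)>0$, we have $\zeta(\gamma)\le1-c\delta$ for small $\delta$. Taking $k=\lceil1/\delta\rceil$ in (9) bounds the first term of (10) by $1-c\sqrt\delta$.

For the second term, let $\delta_0=1/(4d+16)$. For $\delta\le\delta_0$, concavity gives $p^{-\delta}-1\le(\delta/\delta_0)p^{-\delta_0}$. By (7) and (8), the second term is at most
$$\frac{\delta}{\delta_0}\sum_\sigma p_u(\sigma)^{1-\delta_0}\le C\delta\sum_\ell(\ell+1)^{(d+2)\delta_0-\frac32(1-\delta_0)}\le C\delta .$$

The gain $c\sqrt\delta$ exceeds the loss $C\delta$ for small $\delta$. We may therefore fix $\delta$ with $d\delta\le0.05$ and $3\gamma/2\ge1.45$, and a number $\rho\in(0,1)$, such that
$$\sum_\sigma\mathbb E\,w_u(\sigma)^\gamma\le\rho\qquad\text{for all }u\in J'.\tag{11}$$

*Step 3: a recursive bound.* Let $Z_{u,k}(n)$ be the contribution to $Z_u(n)$ of paths with exactly $k$ complete pieces by date $n$. These are followed by one unfinished piece, possibly of length zero. Put
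$$z_k(n)=\sup_{u\in J'}\mathbb E\,Z_{u,k}(n)^\gamma.$$

Split this contribution according to the labels of the complete pieces, and apply (7). Given the labels, the pieces use disjoint sets of the $x_s$, so their weights are independent. By (8) and Jensen's inequality, the weight of an unfinished piece of length $r$ has $\gamma$-th moment at most $C(r+1)^{-3\gamma/2}$. Hence (11) gives
$$z_k(n)\le C\rho^k.\tag{12}$$

To obtain decay in $n$, note that one of the $k+1$ pieces has length at least $n/(k+1)$. Call such a piece long, and write $\omega=((k+1)/(n+1))^{3\gamma/2}$. Paths whose unfinished piece is long contribute at most $C\omega\rho^k$ to the moment.

Now consider paths with a long complete piece preceded by $h<k$ pieces. Split according to the labels of those $h$ pieces and the number $r$ of steps remaining after the long piece. This fixes the starting position and the dates of the long piece.

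We avoid splitting according to its exact endpoint $v\in J$. The remaining weight $Z_{v,k-h-1}(r)$ depends on $v$ only through the factor $e^{\lambda v}$ and the actions $\beta(v+\xi)$, where $\xi$ ranges over sums of at most $r$ steps. There are at most $(r+1)^d$ such sums. So $J$ divides into at most $C(r+1)^d$ classes, within each of which all these actions agree. Within a class, the remaining weights agree up to a constant factor, for every $x$.

Split according to these classes. Let $p_l$ be the probability that the long piece has the prescribed length and ends in class $l$. The corresponding weight has $\gamma$-th moment at most $p_l^\gamma$. By (7) and (8),
$$\sum_lp_l^\gamma\le C(r+1)^{d\delta}\omega.$$
Summing over $r$, over the first $h$ labels and over $h$ gives
$$z_k(n)\le C\Big(\frac{k+1}{n+1}\Big)^{3\gamma/2}\Big[\rho^k+\sum_{h<k}\rho^h\sum_{r\le n}(r+1)^{0.05}z_{k-h-1}(r)\Big].\tag{13}$$

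*Step 4: iteration.* Call an exponent $\alpha$ *valid* if there is a polynomial $\pi$ such that $z_k(n)\le\pi(k)\rho^k(n+1)^{-\alpha}$ for all $k$ and $n$. By (12), $0$ is valid.

For $\alpha\in\{0,\,0.4,\,0.8\}$ we have
$$\sum_{r\le n}(r+1)^{0.05-\alpha}\le C(n+1)^{1.05-\alpha}.$$
Since $3\gamma/2\ge1.45$, (13) shows that if such an $\alpha$ is valid, so is $\alpha+0.4$. Hence $1.2$ is valid.

For $\alpha=1.2$ the sum over $r$ converges, and (13) shows that $3\gamma/2$ is valid. Finally,
$$\mathbb E\,Z_{S_0}(n)^\gamma\le\sum_kz_k(n)\le C(n+1)^{-3\gamma/2}.\qquad\square$$

For $0\le n<t$, let $Q_n$ be the law of $x$ under the record that equals $0$ through date $n$ and $1$ afterwards.

**Lemma 4.** *If $D(g_0\|g_1)>\chi$, then for all $0\le n<t$,*
$$Q_n\{x:\ P_1(x)\le C\varphi(n)Q_n(x)\}\ge\tfrac12 .$$

*Proof.* Draw $x$ from $Q_n$. Given $x_{\le n}$, the ratio $P_1(x)/Q_n(x)$ has mean $E_1[\prod_{s\le n}L_s]$. With probability at least $5/6$ it is at most six times this mean.

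Split according to the last date $m\le n$ with $b_m\neq1$, and set $U_{-1}=1$ to cover the case that there is none. Then
$$E_1\Big[\prod_{s\le n}L_s\Big]\le\sum_{m=-1}^nU_m\prod_{m<s\le n}\frac{g_1(x_s)}{g_0(x_s)} .$$

Choose $\chi'$ with $\chi<\chi'<D(g_0\|g_1)$. Apply the strong law of large numbers backwards from date $n$. With probability at least $5/6$, all the products on the right are simultaneously at most $Ce^{-\chi'(n-m)}$, where $C$ does not depend on $n$.

For $0\le m\le n$ we have $\varphi(m)\le\varphi(n)e^{\chi(n-m)}(n-m+1)^{3/2}$. Lemma 3 and (7) therefore give
$$\mathbb E\Big(\sum_{m=-1}^ne^{-\chi'(n-m)}U_m\Big)^\gamma\le C\varphi(n)^\gamma .$$
By Markov's inequality, this sum is at most $C\varphi(n)$ with probability at least $5/6$. All three events hold together with probability at least $1/2$. □

### 3.5 Above the Threshold

*Proof of Proposition 2, part 2.* We first show that, for some $p<1$ and every $t$, no nonempty subset of $\{\theta=1\}$ is $p$-evident.

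For records $b$ and $b'$, define
$$T(b,b')=\sum_xG_b(x)P_1(b'\mid x)=P_1(b')\sum_x\frac{G_b(x)G_{b'}(x)}{P_1(x)} .$$
This is the probability that a follower with record $b$ expects a leader of type $1$ to assign to $b'$. Let $\mathrm{last}(b)$ be the last date with $b_s\ne1$, or $-1$ if there is none. Truncate the sequences $a^n$ of Lemma 1(c) to length $t$, which can only increase their probabilities. We establish three lower bounds, all uniform in $t>s_0$.

*(i) The last mistake may have come earlier.* Suppose $\mathrm{last}(b)=N\ge\Delta$, and put $n=N-\Delta$. Under $G_b$, the ratio
$$\Lambda=\frac{P_1(x_{>n}\mid x_{\le n})}{\prod_{n<s<t}g_{b_s}(x_s)}$$
has mean one. After date $n$, the record $b$ differs from $1$ in at most $\Delta$ places. So Lemma 1(a) gives $P_1(\mathrm{last}<N\mid x)\ge c/\Lambda$. By Jensen's inequality,
$$T\big(b,\{b':\mathrm{last}(b')<N\}\big)\ge c .$$

*(ii) A short error may have been $a^{s_0}$.* Suppose $\mathrm{last}(b)<\Delta$. Then $b$ and $a^{s_0}$ differ in a bounded number of places, and $P_1(a^{s_0})\ge c$. By the Cauchy–Schwarz inequality,
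$$T(b,a^{s_0})\ge c\sum_x\frac{G_b(x)^2}{P_1(x)}\ge c .$$

*(iii) An unbroken error may have lasted longer.* Let $s_0\le n\le t-2$. Both $G_{a^n}$ and $G_{a^{n+1}}$ are at least $cQ_n$, and $P_1(a^{n+1})\ge c\varphi(n)$. By Lemma 4,
$$T(a^n,a^{n+1})\ge c\sum_xQ_n(x)\frac{\varphi(n)Q_n(x)}{P_1(x)}\ge c .$$

Let $c_*$ be the least of these three constants. Choose $p<1$ with
$$1-p^2<c_*,\qquad \log\frac p{1-p}>\max(S_0+s_0M,\ \tau_0+M).$$

Suppose $F\subseteq\{\theta=1\}$ is nonempty and $p$-evident. Let $\mathcal B$ be the set of records that occur in $F$, and let $X$ be the set of sequences $x$ that occur in $F$.

On $F$ the follower gives type $1$ probability at least $p$, so $S_t\ge\log(p/(1-p))$. By the choice of $p$, we have $t>s_0$, and no record in $\mathcal B$ ends with action $0$.

Evidence also gives $G_b(X)\ge p$ for $b\in\mathcal B$, and $P_1(\mathcal B\mid x)\ge p$ for $x\in X$. Thus $T(b,\mathcal B)\ge p^2>1-c_*$ for every $b\in\mathcal B$. It follows that $\mathcal B$ meets every set to which some $b\in\mathcal B$ gives $T$-probability at least $c_*$.

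By (i), applied repeatedly, $\mathcal B$ contains a record with $\mathrm{last}(b)<\Delta$. By (ii) it contains $a^{s_0}$. By (iii), applied repeatedly, it contains $a^{t-1}$. That record ends with action $0$, a contradiction.

Now put $q=(1+p)/2$. Let $E$ be either $\{\theta=1\}$ or $\mathrm{Eq}^\epsilon_t$ with $\epsilon<1/2$. Suppose $E$ is common $q$-belief at a state with $\theta=1$, and let $F_0$ be the evident event that witnesses this. Throughout $F_0$, both agents give $F_0\cap E$ probability at least $p$.

Set $F=F_0\cap E\cap\{\theta=1\}$. Since the leader knows $\theta$, this set is nonempty, and she gives it probability at least $p$ at each of its states.

The same holds for the follower. This is immediate if $E=\{\theta=1\}$. If $E=\mathrm{Eq}^\epsilon_t$, note that the limiting frequencies of his future observations identify $\theta$. Throughout $E$, his posterior on the true type is therefore at least $1-\epsilon>1/2$. So at a state of $F$, every state of $E$ that he considers possible has $\theta=1$.

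Hence $F$ is a nonempty $p$-evident subset of $\{\theta=1\}$, which we have shown to be impossible. □

## 4. Limitations

The negative part of Proposition 2 concerns exact best responses. A follower who gives up an arbitrarily small amount of reward can restore common learning of the type, with the same sensors.

**Proposition 3 (Rare Revision).** *Suppose $g_0\ne g_1$, and fix $m_0\ge1$. Let it be commonly known that the follower uses $\beta$ before date $m_0!$ and behaves as follows afterwards. For each $m\ge m_0$, throughout the block $m!\le s<(m+1)!$, he plays $1$ if $S_{m!}>0$ and $0$ otherwise. Then, under type 1, he almost surely makes finitely many mistakes, and $\{\theta=1\}$ is commonly learned. His expected discounted loss relative to $\beta$ tends to zero as $m_0\to\infty$.*

*Proof.* The last claim follows from discounting. Block $m$ is wrong with probability at most $Ce^{-\chi m!}$. This gives finitely many mistakes, and also the first inequality of (5) for $N=k!$ with $k$ large.

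Take $b\in\mathcal R_N$ and draw $x$ from $G_b$. For $m\ge k$ with $m!<t$, let $l_m$ be the number of dates of block $m$ that precede $t$. The ratio
$$\frac{P_1(\text{block }m\text{ is wrong},\ x)}{G_b(x)}$$
is a product of two independent factors. One is the product of $g_0(x_s)/g_1(x_s)$ over those $l_m$ dates. The other has mean at most $Ce^{-\chi m!}$. So the square root of the ratio has mean at most $C\zeta(\tfrac12)^{l_m}e^{-\chi m!/2}$.

Complete blocks have $l_m=m\cdot m!$. At most one block is incomplete, and its term vanishes as $t\to\infty$. By (6) and (7),
$$\limsup_{t\to\infty}\ \max_{b\in\mathcal R_N}\ \sum_xG_b(x)\sqrt{P_1(\mathcal R_N^c\mid x)}\le C\kappa^{-k!/2}\sum_{m\ge k}\zeta(\tfrac12)^{m\cdot m!}.$$
The right side tends to zero as $k\to\infty$. Markov's inequality gives (5), and Lemma 2 applies. □

Our results also depend on the structure of the game. The leader has two types and never reacts to the follower, which makes his posterior a one-dimensional random walk. We make no claim about more types, or about agents who both adapt. With three or more follower actions, we leave open the range
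$$D(g_0\|g_1)\le\chi<\max_aD(g_a\|g_1).$$

## 5. Discussion

In follow-the-leader I-POMDPs, subjective equilibrium is always reached, but it need not become common belief. With two follower actions, it becomes common belief exactly when the leader's rate of detecting a mistake is at most the follower's Chernoff rate of learning. Identical noisy sensors always violate this condition.

The failure matters for coordination, through the link described in [5, 13]. Suppose that at date $t$ the agents are unexpectedly offered a joint venture. Joining pays $1-q$ if the other agent joins and $\theta=1$, and pays $-q$ otherwise. Abstaining pays zero. In any equilibrium of this one-shot game, the states with $\theta=1$ at which both agents join with positive probability form a $q$-evident event. Above the threshold, and for $q$ close to one, this event is empty. Neither agent joins, however long they have played and however accurate their forecasts have become.

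## References

[1] E. Aïdékon and Z. Shi. Weak convergence for the minimal position in a branching random walk: a simple proof. *Periodica Mathematica Hungarica*, 61, 2010.

[2] Y. Awaya and V. Krishna. Commonality of information and commonality of beliefs. Working paper, 2023.

[3] P. Basu, K. Chatterjee, T. Hoshino, and O. Tamuz. Repeated coordination with private learning. arXiv:1809.00051, 2018.

[4] T. Bodineau, G. Giacomin, H. Lacoin, and F. L. Toninelli. Copolymers at selective interfaces: new bounds on the phase diagram. *Journal of Statistical Physics*, 132, 2008.

[5] M. W. Cripps, J. C. Ely, G. J. Mailath, and L. Samuelson. Common learning. *Econometrica*, 76(4):909–933, 2008.

[6] M. W. Cripps, J. C. Ely, G. J. Mailath, and L. Samuelson. Common learning with intertemporal dependence. *International Journal of Game Theory*, 42, 2013.

[7] P. Doshi and P. J. Gmytrasiewicz. On the difficulty of achieving equilibrium in interactive POMDPs. In *International Symposium on Artificial Intelligence and Mathematics*, 2006.

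[8] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.

[9] M. Frick, R. Iijima, and Y. Ishii. Learning efficiency of multiagent information structures. *Journal of Political Economy*, 131(12):3377–3414, 2023.

[10] P. J. Gmytrasiewicz and P. Doshi. A framework for sequential planning in multi-agent settings. *Journal of Artificial Intelligence Research*, 24:49–79, 2005.

[11] V. Jog and P.-L. Loh. Teaching and learning in uncertainty. arXiv:1901.07063, 2019.

[12] E. Kalai and E. Lehrer. Rational learning leads to Nash equilibrium. *Econometrica*, 61(5):1019–1045, 1993.

[13] D. Monderer and D. Samet. Approximating common knowledge with common beliefs. *Games and Economic Behavior*, 1(2):170–190, 1989.

[14] A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review*, 79, 1989.

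[15] Z. Shi. *Branching Random Walks*. Lecture Notes in Mathematics 2151. Springer, 2015.

[16] J. Steiner and C. Stewart. Communication, timing, and common learning. *Journal of Economic Theory*, 146, 2011.

[17] F. L. Toninelli. Disordered pinning models and copolymers: beyond annealed bounds. *Annals of Applied Probability*, 18, 2008.
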